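# SMALL EXACT FORMULATIONS FOR SCHEDULING BLOCKS OF IDENTICAL JOBS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In labor constrained project scheduling, chains of identical jobs can be aggregated into blocks. Cavalcante, de Souza, Savelsbergh, Wang and Wolsey showed that, without the labor constraints, the convex hull of the aggregated schedules is a projection of the time-indexed job formulation. For a horizon $T$ and a block of $n$ jobs of length $p$, this description uses $O(Tn)$ inequalities. We show that $O(T\min\{n,\,p\,n^{o(1)}\})$ inequalities per block and $T$ per arc suffice, for every precedence graph on the blocks. We also show that a block placed between two single jobs requires $\Omega(T\min\{n,p\})$ inequalities in every extended formulation, provided $T\ge4np$. The worst-case cost of describing a block exactly is thus determined up to a factor $n^{o(1)}$ in this range. For bounded processing times, the bound of the strong job formulation is obtained with only $T\,n^{o(1)}$ inequalities per block.

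Keywords: Project Scheduling, Time-Indexed Formulations, Block Formulation, Extension Complexity, Monge Matrices

## 1 Introduction

In the labor constrained scheduling problem (LCSP), jobs with time-varying labor requirements must be scheduled subject to precedence constraints and to a labor limit in each period. In the industrial instances studied by Cavalcante, de Souza, Savelsbergh, Wang and Wolsey [4], the jobs come in *blocks*. A block $B$ is a chain of $n_B$ identical jobs of length $p_B$. The labor constraints depend only on how many jobs of each block have started by each period, so one would like to use a single variable per block and period. The difficulty is to do so without weakening the precedence constraints.

The exact description given in [4, Proposition 3] restores the individual jobs. It expresses the convex hull $\operatorname{conv}(S^Z)$ of the aggregated schedules as the projection of a system with
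$$O\Big(T\big(|\bar A|+\textstyle\sum_B n_B\big)\Big)$$
inequalities, where $\bar A$ is the set of arcs between blocks. Two families of valid inequalities in the block variables are also derived there. The integrality result behind this description is reviewed by Möhring, Schulz, Stork and Uetz [11], and later time-indexed models are compared by Artigues [3]. We know of no asymptotically smaller exact description, and of no lower bound beyond the dimension.

Our main result, Proposition 6, is an exact description with
$$O\Big(T\big(|\bar A|+\textstyle\sum_B\min\{n_B,\;p_B\,n_B^{o(1)}\}\big)\Big)$$
inequalities. It uses the Monge structure of the dynamic program for a block. Such structure has long been used to speed up algorithms [1, 2]. However, the usual passage from a dynamic program to a formulation [10] keeps every transition, and a fast algorithm does not in general give a small formulation [12]. Recent general conversions of algorithms [9] produce a difference of two linear programs rather than a formulation.

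The paper is organized as follows. Section 2 recalls the formulations. Section 3 constructs almost linear size certificates for products of periodic Monge matrices. Section 4 applies them to blocks and proves the upper bound. Section 5 treats a block between two single jobs with $T\ge4np$. For these instances the job formulation is optimal up to a constant factor when $n\le p$, and the new formulation is optimal up to a factor $n^{o(1)}$ for all $n$ and $p$. Section 6 lists some remaining questions.

## 2 Formulations

### 2.1 Jobs and blocks

Each block $B\in\mathcal B$ has positive integer data $n_B$, $p_B$ and a window $1\le e(B)\le f(B)\le T$. A *schedule* consists of integer start times such that
$$e(B)\le s_{B,1},\qquad s_{B,i}+p_B\le s_{B,i+1}\quad(1\le i<n_B),\qquad s_{B,n_B}\le f(B)\tag{1}$$
for every block $B$, and
$$s_{B,n_B}+p_B\le s_{C,1}\quad\text{for }(B,C)\in\bar A.\tag{2}$$
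We assume that a schedule exists. Let $Z_{B,t}$ be the number of jobs of $B$ that start in or before period $t$, and let $S^Z$ be the set of the resulting vectors. The vector $Z$ determines the schedule. As in [4], the labor constraints are not part of the definition of $S^Z$.

The job formulation has a variable $z_{j,t}$ equal to $1$ if job $j$ has started by period $t$. For $j\in B$ it requires $z_{j,t}\le z_{j,t+1}$, with $z_{j,t}=0$ for $t<e(B)$ and $z_{j,t}=1$ for $t\ge f(B)$. For each pair of consecutive jobs $(i,j)$ in (1) or (2) it requires
$$z_{i,t-p_i}-z_{j,t}\ge0\quad\text{for }t=1,\dots,T.\tag{3}$$
This system is totally unimodular ([7], [4, Proposition 1]). Setting $Z_{B,t}=\sum_{j\in B}z_{j,t}$ gives the description of $\operatorname{conv}(S^Z)$ mentioned above.

### 2.2 Generators

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a system of linear equations and inequalities whose solution set projects onto $P$. For a finite family $\mathcal G$ of nonnegative functions, called *generators*, let $\operatorname{cone}(\mathcal G)$ be the set of their nonnegative combinations. We use one half of the theorem of Yannakakis [15].

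**Proposition 1** *Let $S\subset\mathbb R^d$ be finite and nonempty, and let $\mathcal G$ be a family of generators on $S$. If every affine function that is nonnegative on $S$ belongs to $\operatorname{cone}(\mathcal G)$, then $\operatorname{xc}(\operatorname{conv}(S))\le|\mathcal G|$.*

**Proof:** Consider the pairs $(Z,y)$ with $y\ge0$ in the affine hull of the points $(s,(g(s))_{g\in\mathcal G})$, $s\in S$. Their projection contains $\operatorname{conv}(S)$. If an affine function $F$ equals $\sum_g\lambda_gg$ on $S$ with $\lambda\ge0$, then $F(Z)=\sum_g\lambda_gy_g\ge0$ for all these pairs. So the projection satisfies every valid inequality. □

Below, intervals consist of integers, logarithms are to base 2, and $x^+=\max\{x,0\}$. For a function $f$ and $\sigma\ge0$ we write $f^{\sigma}=\min\{f,\sigma\}$. We put
$$\eta(n)=2^{\sqrt{\log n\,\log\log n}}\quad(n\ge4),\qquad\eta(n)=\eta(4)\quad(n<4).$$
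Thus $\log n\le\eta(n)=n^{o(1)}$. All implied constants are absolute.

## 3 Generators for Monge Products

### 3.1 Tables

Fix $p\ge1$ and let $R=\{0,\dots,p-1\}$. A *table* is a function $f:R\times R\times\mathbb Z\to\mathbb R$. We identify it with the infinite matrix
$$F(w,w')=f\big(w\bmod p,\ w'\bmod p,\ \lfloor w'/p\rfloor-\lfloor w/p\rfloor\big).$$
These are exactly the *periodic* matrices, that is, those with $F(w+p,w'+p)=F(w,w')$. A table is *Monge* if
$$F(w_1,w_1')+F(w_2,w_2')\le F(w_1,w_2')+F(w_2,w_1')\quad\text{whenever }w_1\le w_2,\ w_1'\le w_2'.$$
It is *flat* if $f(r,r',k)=u(r)+v(r')+\lambda k$. Adding a flat table preserves the Monge property. A periodic matrix of the form $U(w)+U'(w')$ is flat, because $U'(w'+p)-U'(w')=U(w)-U(w+p)$ must be constant.

We first need a truncated matrix version of the chord of a convex function. Its proof starts from a periodic form of the decomposition of Monge matrices into extreme rays [13]. Throughout, $\kappa=112$.

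**Proposition 2** *Let $\sigma\ge0$ and $\rho\ge2$. Let $J_0=[\alpha,\beta]\subseteq J$ be intervals with $\max J-\min J\le10\rho$. Let $f$ be a Monge table that is nonnegative for $k\in J$. Then there is a flat table $g$ such that $g\ge f^\sigma$ for $k\in J_0$, and $g\le f^{\kappa\sigma}$ for all $k\in J$ at distance at least $\rho$ from $J_0$.*

**Proof:** For $s\in R$ and $t\in\mathbb Z$, consider the flat table
$$d_{st}(w,w')=\lfloor(w'-t)/p\rfloor-\lfloor(w-s)/p\rfloor .$$
It differs from $k-\lfloor t/p\rfloor$ by at most $1$. Let $\chi_t(x)=x^+$ for $t\ge0$ and $\chi_t(x)=(-x)^+$ for $t<0$. Define
$$\partial F(a,b)=F(a,b-1)+F(a-1,b)-F(a,b)-F(a-1,b-1).$$
Then $\partial F\ge0$. Also $\partial(\chi_t(d_{st}))$ equals $1$ on $(s,t)+\mathbb Z(p,p)$ and $0$ elsewhere. The sum $\sum_{s,t}\partial F(s,t)\,\chi_t(d_{st})$ has finitely many nonzero terms at each point. Its difference from $F$ is periodic and is annihilated by $\partial$, so it is flat.

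In this representation of $F$, replace $\chi_t$ by the affine function that agrees with it at $\alpha-1-\lfloor t/p\rfloor$ and $\beta+1-\lfloor t/p\rfloor$. All but finitely many of these affine functions vanish. By convexity of $\chi_t$, we obtain a flat table $g_0$ with
$$g_0\ge f\ \text{ for }k\in J_0,\qquad g_0\le f\ \text{ for }k\le\alpha-2\text{ and for }k\ge\beta+2.$$

The rest of the argument uses only these inequalities and nonnegativity, so it is symmetric under $k\mapsto-k$. We may thus write $g_0=u(r)+v(r')+\lambda(k-\alpha)$ with $\lambda\ge0$. At $k=\alpha$ we have $u(r)+v(r')\ge0$ for all $r,r'$. Moving a constant between $u$ and $v$, we may suppose that $u,v\ge0$.

If $\lambda\rho\ge11\sigma$, take $g=\sigma(k-\alpha+\rho)/\rho$. Then $g\ge\sigma$ on $J_0$ and $g\le0$ for $k\le\alpha-\rho$. For $k\in J$ with $k\ge\beta+\rho$ we have $g\le11\sigma\le\lambda\rho\le g_0\le f$.

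If $\lambda\rho<11\sigma$, take $g=u^\sigma+v^\sigma+\lambda(k-\alpha)$. Then $g\le g_0$, and $g\le2\sigma+10\rho\lambda\le\kappa\sigma$ on $J$. On $J_0$ the three terms are nonnegative, so $g\ge g_0^\sigma\ge f^\sigma$. □

### 3.2 An exchange inequality

For $\omega=(r_1,r_2,r_3,k,l)\in R^3\times\mathbb Z^2$ let
$$\pi_1\omega=(r_1,r_2,k),\qquad\pi_2\omega=(r_2,r_3,l),\qquad\pi_3\omega=(r_1,r_3,k+l).$$
For a triple of tables $f=(f_1,f_2,f_3)$ let $\Sigma f(\omega)=\sum_mf_m(\pi_m\omega)$ and $f^\sigma=(f_1^\sigma,f_2^\sigma,f_3^\sigma)$. Thus $\Sigma f^\sigma$ is the sum of the three truncated tables. The triple is *regular* if $f_2$ is Monge and, when $p\ge2$, $f_1$ is Monge as well.

A *shift* is a triple $\gamma$ of flat tables of the form
$$\begin{aligned}\gamma_1&=u_1(r_1)-u_2(r_2)+\lambda k+a_1,\\ \gamma_2&=u_2(r_2)-u_3(r_3)+\lambda l+a_2,\\ \gamma_3&=u_3(r_3)-u_1(r_1)-\lambda(k+l)+a_3.\end{aligned}$$
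Then $\Sigma\gamma$ is the constant $a_1+a_2+a_3$. Shifts correspond to the equivalent transformations used for max-sum problems [14].

A *box* is a product of five finite intervals in $R^3\times\mathbb Z^2$. For a box $\Gamma$ let
$$\mu_\Gamma(f)=\max\{-\Sigma\gamma:\ \gamma\text{ a shift},\ f_m+\gamma_m\ge0\text{ on }\pi_m\Gamma\text{ for }m=1,2,3\}.\tag{4}$$
By linear programming duality,
$$\mu_\Gamma(f)=\min\sum_m\mathbb E_{y_m}f_m.\tag{5}$$
Here $y_m$ is a probability distribution on $\pi_m\Gamma$, and the three distributions must be *consistent* in the following sense. Each of $r_1,r_2,r_3$ has the same law under the two distributions in which it occurs. The mean of the last coordinate under $y_3$ is the sum of its means under $y_1$ and $y_2$.

Two boxes are *opposite* if they can be named $\Gamma',\Gamma''$ so that one of the following holds for some positive integers $b,x$:

(i) $\Gamma'=R^3\times[k_0,k_0+b)\times[l_0,l_0+b)$ and $\Gamma''=\Gamma'+(0,0,0,2x,-4x)$, with $x\ge4b$;

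(ii) the sides of $\Gamma'$ have $b,b,b,1,1$ elements and $\Gamma''=\Gamma'+(x,-x,x,0,0)$, with $x\ge b$.

**Proposition 3** *Let $f$ be regular, $\Omega$ a box and $\sigma\ge0$. Suppose that*
$$f_m\ge0\text{ on }\pi_m\Omega\quad(m=1,2,3),\qquad\Sigma f\ge\sigma\text{ on }\Omega.\tag{6}$$
*Then any two opposite boxes $\Gamma',\Gamma''\subseteq\Omega$ satisfy $\mu_{\Gamma'}(f^{\kappa\sigma})+\mu_{\Gamma''}(f^{\kappa\sigma})\ge2\sigma$.*

**Proof:** Let $y'$ and $y''$ be consistent distributions for $\Gamma'$ and $\Gamma''$. Put $\xi=x$ in case (i) with $p\ge2$, and $\xi=0$ otherwise. We define two random points.

- For $\omega'$, draw $(r_1,r_3,k+l)$ from $y_3'$. Independently draw $(r_2,k)$ from its marginal under $y_1''$, and decrease $k$ by $\xi$.
- For $\omega''$, draw $(r_1,r_3,k+l)$ from $y_3''$. Independently draw $(r_2,k)$ from its marginal under $y_1'$, and increase $k$ by $\xi$.

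In both cases $l$ is the drawn sum minus the final value of $k$.

**Claim:** Both points lie in $\Omega$, and for $m=1,2,3$,
$$\mathbb Ef_m^\sigma(\pi_m\omega')+\mathbb Ef_m^\sigma(\pi_m\omega'')\le\mathbb E_{y_m'}f_m^{\kappa\sigma}+\mathbb E_{y_m''}f_m^{\kappa\sigma}.\tag{7}$$

**Proof of the claim:** For $m=3$ the same distributions occur on both sides, so (7) is immediate.

In case (ii), every coordinate of the two points is a coordinate of a point of $\Gamma'\cup\Gamma''$, so they lie in $\Omega$. Draw $(r_1',r_2',k)$ from $y_1'$ and $(r_1'',r_2'',k)$ from $y_1''$ independently. As $r_1'<r_1''$ and $r_2''<r_2'$,
$$f_1(r_1',r_2'',k)+f_1(r_1'',r_2',k)\le f_1(r_1',r_2',k)+f_1(r_1'',r_2'',k).$$
All four terms are nonnegative. The inequality therefore remains true when the terms on the left are truncated at $\sigma$ and those on the right at $\kappa\sigma\ge2\sigma$. By consistency, the arguments on the left have the laws of $\pi_1\omega'$ and $\pi_1\omega''$. This gives (7) for $m=1$. The same argument with $r_2''<r_2'$ and $r_3'<r_3''$ gives it for $m=2$.

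In case (i), consistency shows that for every flat table $g$ and $m=1,2$,
$$\mathbb Eg(\pi_m\omega')+\mathbb Eg(\pi_m\omega'')=\mathbb E_{y_m'}g+\mathbb E_{y_m''}g.\tag{8}$$
Indeed, both sides involve only the laws of single residues and the means of $k$ or $l$, and the two changes by $\xi$ cancel.

The coordinate $l$ of the two points lies in $l_0-2x\pm\xi+[-b,2b]$, and hence in
$$J_0=[l_0-3x-b,\ l_0-x+2b]\ \subseteq\ J=[l_0-4x,\ l_0+b).$$
Their coordinate $k$ lies in $[k_0,k_0+2x+b)$. So both points are in the box $\Omega$. The values of $l$ in $\Gamma'\cup\Gamma''$ lie in $J$, at distance at least $x-2b\ge x/2$ from $J_0$. Apply Proposition 2 to $f_2$ with $\rho=x/2$ and insert the resulting $g$ in (8). This gives (7) for $m=2$.

If $p\ge2$, the same argument applies to $f_1$ with $J_0=[k_0+x,k_0+x+b)$ and $J=[k_0,k_0+2x+b)$. If $p=1$, then $\pi_1\omega'$ and $\pi_1\omega''$ have laws $y_1''$ and $y_1'$, and (7) is immediate for $m=1$. This proves the claim.

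Condition (6) implies $\Sigma f^\sigma\ge\sigma$ on $\Omega$. So the left-hand sides of (7) add up to at least $2\sigma$, and the result follows from (5). □

### 3.3 Sharing generators between boxes

In a set of pairwise opposite boxes, Proposition 3 allows the simple bound (4) to fall short of $\sigma$ on at most one box. All the others then have a surplus at least as large as that deficit. We therefore let many boxes share the same recursively constructed generators. They repair the deficient box, and their effect on the other boxes is absorbed by the surplus.

**Proposition 4** *For all $p,\ell\ge1$ there is a family of at most $p^2\ell\,\eta(\max\{p,\ell\})^{O(1)}$ generators on $R^3\times[0,\ell)^2$ whose cone contains the restriction of $\Sigma f$ for every regular triple $f$ with $\Sigma f\ge0$ on $R^3\times\mathbb Z^2$.*

**Proof:** Let $\Lambda=\max\{p,\ell,4\}$, and let $K$ be the least power of two with $K\ge\eta(\Lambda)$. Round $p$ and $\ell$ up to powers of $K$, counting $K^0=1$ as a power. Extend the tables by repeating their last residue. This composes each matrix with a nondecreasing map of the indices, so the hypotheses are preserved. The quantity $p^2\ell$ grows by a factor of at most $K^3$. We may thus suppose that $p$ and $\ell$ are powers of $K$.

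*The hierarchy.* Starting from $R^3\times[0,\ell)^2$, split the last two sides into $K$ equal parts each, and repeat until they are single points. Then do the same with the first three sides. The resulting tree of boxes has height $H=O(\sqrt{\log\Lambda/\log\log\Lambda})$. Boxes of the same height $h$ are translates of each other. If their sides have $a,a,a,b,b$ elements, put $v_h=a^2b$.

We partition the children of each box into *lines*.

- In a split of the first kind, index them by $(i_1,i_2)\in[0,K)^2$. A line consists of those with given values of $i_1\bmod8$ and $2i_1+i_2$.
- In a split of the second kind, index them by $(i_1,i_2,i_3)\in[0,K)^3$. A line consists of those with given values of $i_1+i_2$ and $i_2+i_3$.

A line has at most $K$ members, and these are pairwise opposite. A box of height $h$ has $Kv_h/v_{h-1}$ children and at most $24v_h/v_{h-1}$ lines.

*The groups.* Put $\kappa_h=\kappa h+1$ and $\varepsilon=1/(3\kappa_H)$. Choose a prime $P$ between $\varepsilon^{-1}\log K$ and twice this number, so that $P=O(\log\Lambda)$. As in the codes of Kautz and Singleton [8], label the members of a line by distinct polynomials of degree less than $\log K$ over $\mathbb F_P$. For each $(x,y)\in\mathbb F_P^2$, form the *group* of members whose polynomial takes the value $y$ at $x$. Each member is in exactly $P$ of these $P^2$ groups, and two distinct members share at most $\varepsilon P$ groups.

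*The generators.* We define a family $\mathcal G_h$ on boxes of height $h$, the same for all such boxes up to translation. The family $\mathcal G_0$ consists of the constant $1$. For $h\ge1$, $\mathcal G_h$ contains:

(a) for each child $\Gamma$, each $m$ and each $z\in\pi_m\Gamma$, the indicator of $\{\omega\in\Gamma:\pi_m\omega=z\}$;

(b) for each group of each line and each $G\in\mathcal G_{h-1}$, the function equal to the translate of $G$ on each child in the group, and to zero elsewhere.

The three projections of a child have at most $4v_{h-1}$ elements in total. Hence
$$\frac{|\mathcal G_h|}{v_h}\le24P^2\,\frac{|\mathcal G_{h-1}|}{v_{h-1}}+4K,$$
and so $|\mathcal G_H|\le5K(24P^2)^H\,p^2\ell=p^2\ell\,\eta(\Lambda)^{O(1)}$.

**Claim:** Let $\Omega$ have height $h$, let $\sigma\ge0$, and let $f$ be a regular triple satisfying (6). Then the function $\Psi=\Sigma f^{\kappa_h\sigma}-\sigma$ on $\Omega$ belongs to $\operatorname{cone}(\mathcal G_h)$.

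**Proof of the claim:** For $h=0$, $\Psi$ is a nonnegative constant. Let $h\ge1$, and treat each line separately. Call a function on a child *elementary* if it is a sum of nonnegative functions of $\pi_1\omega$, $\pi_2\omega$ and $\pi_3\omega$. Such a function, extended by zero, is generated by (a).

Write $\mu_\Gamma=\mu_\Gamma(f^{\kappa\sigma})$. The zero shift shows that $\mu_\Gamma\ge0$.

**Observation 1:** On every child $\Gamma$, the function $\Sigma f^{\kappa_h\sigma}-\mu_\Gamma$ is elementary. This follows from (4) and $\kappa_h\ge\kappa$.

If $\mu_\Gamma\ge\sigma$ throughout the line, then $\Psi$ is elementary on each of its members and we are done. Otherwise some member $\Gamma^*$ has $\mu_{\Gamma^*}=\sigma-\delta$ with $0<\delta\le\sigma$. By Proposition 3, all other members have $\mu_\Gamma\ge\sigma+\delta$.

Let $\gamma$ be a shift attaining $\mu_{\Gamma^*}$, and put $\tilde f=f+\gamma$. Then $\Sigma\gamma=\delta-\sigma$. Since $f_m^{\kappa\sigma}+\gamma_m\ge0$ on $\pi_m\Gamma^*$, we have there both $\tilde f_m\ge0$ and $\gamma_m\ge-\kappa\sigma$.

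**Observation 2:** The triple $\tilde f$ is regular and satisfies (6) on $\Gamma^*$ with $\delta$ in place of $\sigma$. By induction, the function $\Phi=\Sigma\tilde f^{\kappa_{h-1}\delta}-\delta$ on $\Gamma^*$ lies in $\operatorname{cone}(\mathcal G_{h-1})$.

**Observation 3:** Let $\Phi_\Gamma$ be the translate of $\Phi$ to $\Gamma$. Average the corresponding combinations of generators (b) over the $P$ groups containing $\Gamma^*$. The result equals $\Phi$ on $\Gamma^*$ and zero outside the line. On every other member $\Gamma$ it equals $\theta_\Gamma\Phi_\Gamma$ with $0\le\theta_\Gamma\le\varepsilon$.

**Observation 4:** On $\Gamma^*$, the function $\Psi-\Phi$ is elementary. Indeed, it is the sum over $m$ of the functions $f_m^{\kappa_h\sigma}+\gamma_m-\tilde f_m^{\kappa_{h-1}\delta}$, and
$$f_m^{\kappa_h\sigma}+\gamma_m=\min\{\tilde f_m,\ \kappa_h\sigma+\gamma_m\}\ge\min\{\tilde f_m,\ \kappa_{h-1}\sigma\}\ge\tilde f_m^{\kappa_{h-1}\delta}.$$

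**Observation 5:** On every other member $\Gamma$, the function $\Psi-\theta_\Gamma\Phi_\Gamma$ is elementary. It equals
$$\big(\Sigma f^{\kappa_h\sigma}-\mu_\Gamma\big)+\theta_\Gamma\big(3\kappa_{h-1}\delta-\Phi_\Gamma\big)+\big(\mu_\Gamma-\sigma-3\theta_\Gamma\kappa_{h-1}\delta\big).$$
The first term is covered by Observation 1. The second is elementary because each truncated table in $\Phi$ is at most $\kappa_{h-1}\delta$, and a translate of a function of $\pi_m\omega$ is again a function of $\pi_m\omega$. The third is a constant that is at least $\delta-3\varepsilon\kappa_{h-1}\delta\ge0$.

Observations 3, 4 and 5 prove the claim.

Finally, let $f$ be as in the proposition, and let $M$ bound all $|f_m|$ on the projections of the root box. Apply the claim to the tables $f_m+M$ with $\sigma=3M$. These tables are at most $2M$ on the projections, so truncation has no effect and $\Psi=\Sigma f$. □

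## 4 A Small Block Formulation

### 4.1 A single block

We cut time into $N$ *stages* $[qp,(q+1)p)$, $0\le q<N$. Let $\mathcal S$ be the set of integer vectors $(s_1,\dots,s_n)$ with $0\le s_1$, $s_i+p\le s_{i+1}$ and $s_n<Np$. At most one job starts in each stage. We combine stages by recursively multiplying distance matrices, as is done for grid graphs in [2].

**Proposition 5** *Let $n\ge p$. There is a family of at most $Np^2\eta(n)^{O(1)}$ generators on $\mathcal S$ whose cone contains*
$$\varphi(s_1)+\sum_{i=1}^nc(s_i)+\psi(s_n)\tag{9}$$
*for all $\varphi,c,\psi:[0,Np)\to\mathbb R$ that satisfy*
$$\varphi(a)+\sum_{i=1}^nc(s_i)+\psi(b)\ge0\quad\text{whenever }s\in\mathcal S,\ 0\le a\le s_1,\ s_n\le b<Np.\tag{10}$$

**Proof:** For $s\in\mathcal S$, put $q_1=\lfloor s_1/p\rfloor$ and $q_2=\lfloor s_n/p\rfloor+1$. Define *states* by $w_{q_1}=s_1$ and, for $q_1\le q<q_2$,
$$w_{q+1}=\begin{cases}p\lfloor w_q/p\rfloor+r&\text{if a job starts at }qp+r,\ r\in R,\\ p\lfloor w_q/p\rfloor+p&\text{if no job starts in stage }q.\end{cases}$$
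If $k_q$ jobs start before stage $q$, then $\lfloor w_q/p\rfloor=q-k_q$.

Let $M_0$ bound $|\varphi|,|c|,|\psi|$, and let $M=(2N+3)M_0+1$. For $w,w'\in\mathbb Z$ put
$$\operatorname{pen}(w,w')=(w-w')^++\big(w'-p\lfloor w/p\rfloor-p\big)^+,$$
$$E_q(w,w')=c\big(qp+(w'\bmod p)\big)-\big(\lfloor w'/p\rfloor-\lfloor w/p\rfloor\big)c(qp)+M\operatorname{pen}(w,w').$$

**Observation 1:** Along the states of $s$ all penalties vanish, and $\sum_{q=q_1}^{q_2-1}E_q(w_q,w_{q+1})=\sum_ic(s_i)$. To see this, note that a job starting at $qp+r$ has $r\ge w_q\bmod p$. Its stage contributes $c(qp+r)$, and an empty stage contributes $0$.

**Observation 2:** The matrix $E_q$ is periodic and Monge. Its first two terms are of the form $U(w)+U'(w')$, and each penalty term is a convex function of a difference of nondecreasing functions of $w$ and $w'$. Moreover $|\lfloor w'/p\rfloor-\lfloor w/p\rfloor|\le\operatorname{pen}(w,w')+1$, so
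$$E_q\ge(M-M_0)\operatorname{pen}-2M_0.\tag{11}$$
Thus $E_q$ is bounded below and tends to infinity with $|w-w'|$, and all minima below are attained.

Let $n^*$ be the least power of two with $n^*\ge n$. An interval $J=[i2^d,(i+1)2^d)\subseteq[0,N)$ with $2^d\le n^*$ is called *dyadic*. Put $D_{\{q\}}=E_q$. If $J$ has left and right halves $J_1,J_2$, put
$$D_J(w,w')=\min_x\{D_{J_1}(w,x)+D_{J_2}(x,w')\}.$$

**Observation 3:** Every $D_J$ is periodic and Monge. This is the standard closure property. Given $w_1\le w_2$ and $w_1'\le w_2'$, let $x$ and $x'$ be minimizers for $(w_1,w_2')$ and $(w_2,w_1')$. Use the smaller one for $(w_1,w_1')$ and the larger one for $(w_2,w_2')$. The total does not increase, by the Monge property of $D_{J_2}$ if $x\le x'$ and of $D_{J_1}$ otherwise.

Let $\varphi_q(w)=\varphi(w)$ if $\lfloor w/p\rfloor=q<N$, and $\varphi_q(w)=M$ otherwise. Define $V_0=\varphi_0$ and
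$$V_{q+1}(w')=\min\Big\{\varphi_{q+1}(w'),\ \min_w\{V_q(w)+E_q(w,w')\}\Big\}.$$
For every dyadic $J=[q,q')$ and all $w,w'$ we then have
$$V_{q'}(w')\le V_q(w)+D_J(w,w').\tag{12}$$

**Observation 4:** For $s\in\mathcal S$, $V_{q_2}(w_{q_2})+\psi(s_n)\ge0$.

Indeed, $V_{q_2}(w_{q_2})=\varphi_q(x_q)+\sum_{j=q}^{q_2-1}E_j(x_j,x_{j+1})$ for some $q$ and some sequence ending in $x_{q_2}=w_{q_2}$. If the sequence starts with the value $M$ or incurs a penalty, then (11) and the choice of $M$ show that this sum is at least $M_0$.

Otherwise $\lfloor x_q/p\rfloor=q$, and each step is of one of two kinds. Either $x_{j+1}$ is the next multiple of $p$ above $x_j$, and the step costs $0$. Or the quotient by $p$ is unchanged and the residue does not decrease. In the second case start a job at $jp+(x_{j+1}\bmod p)$, whose cost under $c$ is that of the step. Since $\lfloor w_{q_2}/p\rfloor=q_2-n$, exactly $n$ jobs are started. Their start times are at least $p$ apart, and the first is at least $x_q$. The last is at most $s_n$, because $w_{q_2}\equiv s_n\pmod p$. Now (10) with $a=x_q$ and $b=s_n$ gives the observation.

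Let $\mathcal J(s)$ be the set of maximal dyadic intervals contained in $[q_1,q_2)$. They partition $[q_1,q_2)$.

**Observation 5:** If $J=[q,q')\in\mathcal J(s)$, then $k_q\in[0,2|J|)\cup[n-2|J|,n)$.

We always have $k_q<n$, which settles the case $|J|=n^*$. If $|J|<n^*$, maximality gives $q-q_1<|J|$ or $q_2-q'<|J|$. In the first case $k_q<|J|$, and in the second $n-k_q\le q_2-q<2|J|$.

For a dyadic $J=[q,q')\subseteq[q_1,q_2)$ put
$$\Delta_J=V_q(w_q)+D_J(w_q,w_{q'})-V_{q'}(w_{q'}).$$
If its halves are $J_1=[q,\bar q)$ and $J_2=[\bar q,q')$, put also
$$\Theta_J=D_{J_1}(w_q,w_{\bar q})+D_{J_2}(w_{\bar q},w_{q'})-D_J(w_q,w_{q'}).$$
By Observation 1 and telescoping, (9) equals
$$\big[\varphi(s_1)-V_{q_1}(s_1)\big]+\sum_{J\in\mathcal J(s)}\Delta_J+\sum_{\substack{J\subseteq[q_1,q_2)\text{ dyadic}\\|J|\ge2}}\Theta_J+\big[V_{q_2}(w_{q_2})+\psi(s_n)\big].\tag{13}$$
We now give generators for each term. The states depend only on $s$, so the generators will not depend on $\varphi,c,\psi$.

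The two brackets are nonnegative functions of $s_1$ and of $s_n$ respectively. The $2Np$ indicators of the events $s_1=t$ and $s_n=t$ generate them.

The term $\Theta_J$ is $\Sigma f$ for the regular triple $f=(D_{J_1},D_{J_2},-D_J)$, and $\Sigma f\ge0$ everywhere. It is evaluated at the point formed by the residues of $w_q,w_{\bar q},w_{q'}$ and the two successive differences of their quotients. This point lies in $R^3\times[0,|J|)^2$. Evaluate the generators of Proposition 4 at this point when $J\subseteq[q_1,q_2)$, and set them to zero otherwise. This takes $p^2|J|\,\eta(n)^{O(1)}$ generators.

For $\Delta_J$, divide the vectors $s$ with $J\in\mathcal J(s)$ into at most $2p^2$ classes. A class fixes the residues $r,r'$ of $w_q,w_{q'}$ and, by Observation 5, an interval $[k_0,k_0+2|J|)$ containing $\lfloor w_q/p\rfloor$. On one class, $\Delta_J=f_1(k)+f_2(l)+f_3(k+l)$ with $k,l\in[0,2|J|)$, where
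$$f_1(k)=V_q\big(p(k_0+k)+r\big),\quad f_2(l)=D_J(r,pl+r'),\quad f_3(k)=-V_{q'}\big(p(k_0+k)+r'\big).$$
Regard these as tables of period $1$. The matrix of $f_2$ is a submatrix of $D_J$, so the triple is regular. By (12), $\Sigma f\ge0$ everywhere. Proposition 4 with period $1$ supplies $|J|\,\eta(n)^{O(1)}$ generators for the class, which we extend by zero outside it.

The dyadic intervals of any one length have total length at most $N$, and there are $1+\log n^*$ lengths. Summing over the terms of (13) gives the stated bound. □

### 4.2 Arbitrary precedence graphs

We can now prove the main result.

**Proposition 6** *There is an absolute constant $c_0$ such that every instance of Section 2.1 satisfies*
$$\operatorname{xc}\big(\operatorname{conv}(S^Z)\big)\ \le\ T|\bar A|+c_0\,T\sum_{B\in\mathcal B}\min\big\{n_B,\ p_B\,\eta(n_B)^{c_0}\big\}.$$

**Proof:** Let $F$ be an affine function of $Z$ that is nonnegative on $S^Z$. On schedules it is a constant plus $\sum_B\sum_ic_B(s_{B,i})$ for suitable functions $c_B$. By integrality, $F$ is nonnegative on the linear relaxation of the job formulation.

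Dualize the $T|\bar A|$ inequalities (3) between different blocks, and take their left-hand sides as generators. By linear programming duality, we can subtract a nonnegative combination of them from $F$ so that the remainder is nonnegative for all start times satisfying (1) alone. The remainder has the form $\sum_BF_B$, where
$$F_B=\varphi_B(s_{B,1})+\sum_ic_B(s_{B,i})+\psi_B(s_{B,n_B}).$$
The signs in (3) show that $\varphi_B$ is nonincreasing and $\psi_B$ is nondecreasing. Under (1) the blocks are independent. After moving constants between the functions $\varphi_B$, we may therefore suppose that each $F_B$ is nonnegative on the solutions of (1) for $B$.

There are two ways to generate $F_B$. First, it is affine in the variables $z_{j,t}$, $j\in B$, and nonnegative on the integral job formulation of $B$ alone. By Farkas' lemma it is generated by the constant $1$ and the slacks of the $O(Tn_B)$ inequalities of that formulation.

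Second, suppose that $n_B>p_B$. Then $n_B\ge2$, so $T\ge p_B$ and $N=\lfloor T/p_B\rfloor+1\le2T/p_B$. Extend the functions from $[e(B),f(B)]$ to $[0,Np_B)$, giving $c_B$ the value $0$ and $\varphi_B,\psi_B$ a large constant value. Condition (10) holds by monotonicity when $a$ and $b$ are both in the window, and by the choice of the constant otherwise. Proposition 5 gives $Tp_B\,\eta(n_B)^{O(1)}$ generators.

For each block take the smaller available family, and apply Proposition 1. □

The labor constraints of LCSP are $T$ linear inequalities in $Z$. The makespan objective of [4] is also linear in $Z$, the final dummy job being a block by itself. This gives the following consequence.

**Corollary 1** *For an instance modeled with blocks and block windows as in Section 2.1, the linear relaxation of the strong $z$-formulation of [4], labor constraints included, has the same projection onto $Z$ and the same optimal value as a linear program whose number of inequalities is at most $T$ plus the bound of Proposition 6.*

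## 5 Lower Bounds

Let $P(n,p,T)$ be the polytope $\operatorname{conv}(S^Z)$ for a path of three blocks $B^-\to B\to B^+$, all with window $[1,T]$. The block $B$ has $n$ jobs of length $p$, and $B^-$ and $B^+$ are single jobs of length $1$.

Let $a$ be the period following the job of $B^-$, and let $b$ be the start time of $B^+$. A period in $[a,b)$ is *idle* if no job of $B$ is in process. Its indicator
$$I_t=Z_{B^-,t-1}-Z_{B^+,t}-(Z_{B,t}-Z_{B,t-p})$$
is affine in $Z$, and so is every function of $a$ alone or of $b$ alone. If there are $d$ idle periods, then $b=a+np+d$, and the $j$-th idle period is congruent to $a+j-1$ modulo $p$.

We use the fooling set bound [5, 15]. Let $P$ be a polytope of positive dimension, let $x_1,\dots,x_r\in P$, and let $g_1,\dots,g_r$ be affine functions nonnegative on $P$. If $g_i(x_i)>0$ for all $i$ and $g_i(x_j)g_j(x_i)=0$ for all $i\ne j$, then $\operatorname{xc}(P)\ge r$.

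**Proposition 7** *If $T\ge4np$, then $\operatorname{xc}(P(n,p,T))\ge T\min\{n,p\}/192$.*

**Proof:** If $p=1$, the projection onto the variables of $B^-$ is a simplex with $T-n-1\ge T/2$ vertices. So let $p\ge2$, and put $m=\lceil n/2\rceil$.

Call $\tau=2np\nu$ a *base* for $1\le\nu\le\lfloor T/(2np)\rfloor-1$. There are at least $T/(6np)$ bases. Let
$$W_\tau=\{\tau+qp+r:\ 0\le q<m,\ 0\le r\le p-2,\ q+r\text{ even}\}.$$
A schedule is *admissible* if all its idle periods lie in $\bigcup_\tau W_\tau$.

Fix a base $\tau$ and an admissible schedule, and write $a=\tau-ip+\alpha$ with $0\le\alpha<p$. No idle period has residue $p-1$. So the idle periods have residues $\alpha,\dots,\beta-1$ for some $\alpha\le\beta<p$, and $b=\tau+(n-i)p+\beta$.

**Observation 1:** If $0\le i<m$, the idle periods are $\tau+q_rp+r$ for $\alpha\le r<\beta$, where $0\le q_\alpha<q_{\alpha+1}<\dots<q_{\beta-1}<m$.

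Indeed, $[a,b)\subseteq[\tau-np,\tau+2np)$ meets no $W_{\tau'}$ with $\tau'\ne\tau$. The $q_r$ are nondecreasing, and their parities alternate.

An *index* is a quadruple $(\tau,j,u,v)$, where $\tau$ is a base, $0\le j<m$, $0\le u\le v\le p-2$, $u$ is even and $v-u<m$. Write $[\,\cdot\,]$ for the indicator of a condition. Associate with the index the affine functions
$$h=\sum_{q=v-u}^{m-1}I_{\tau+qp+v},$$
$$g=h-\sum_{0\le i'<m,\ i'\ne j}\Big([\,0\le a-\tau+i'p\le u\,]-[\,0\le b-\tau-(n-i')p\le v\,]\Big).$$

**Observation 2:** The function $g$ is nonnegative on admissible schedules.

If $i=j$ or $i\notin[0,m)$, then $g=h\ge0$. Otherwise
$$g=h-[\alpha\le u,\ \beta>v]+[\alpha>u,\ \beta\le v].\tag{14}$$
When $\alpha\le u$ and $\beta>v$, Observation 1 gives $q_v\ge v-u$, so $h=1$. This proves the observation.

Adding to $g$ a large multiple of the sum of the $I_t$ with $t\notin\bigcup_\tau W_\tau$ makes it nonnegative on all schedules. Its values on admissible schedules do not change.

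Associate with an index $(\tau',j',u',v')$ the schedule with $a=\tau'-j'p+u'$ whose idle periods are $\tau'+(r-u')p+r$ for $u'\le r\le v'$. It has $j'$ jobs before the first idle period and one job between consecutive idle periods. The remaining jobs follow the last idle period. This schedule exists, because $j'+v'-u'\le2m-2\le n$, $a\ge2$ and $b\le\tau'+2np\le T$. It is admissible because $u'$ is even.

If $\tau'\ne\tau$, this schedule has $h=0$ and $i\notin[0,m)$. If $\tau'=\tau$, it has $i=j'$, $\alpha=u'$, $\beta=v'+1$ and $h=[u'\le u,\ v'\ge v]$. Using (14), its value under $g$ is
$$g=\begin{cases}0&\text{if }\tau'\ne\tau,\\ {[u'\le u,\ v'\ge v]}&\text{if }\tau'=\tau,\ j'=j,\\ {[u'>u,\ v'<v]}&\text{if }\tau'=\tau,\ j'\ne j.\end{cases}$$
This is $1$ for equal indices. For distinct indices it vanishes in at least one of the two orders. So the indices form a fooling set.

There are at least $(p-1)\min\{m,p-1\}/2$ pairs $0\le u\le v\le p-2$ with $v-u<m$. The number with a given $u$ is nonincreasing in $u$, so at least half have $u$ even. The number of indices is therefore at least
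$$\frac{T}{6np}\cdot\frac n2\cdot\frac{p\min\{n,p\}}{16}=\frac{T\min\{n,p\}}{192}.$$
□

**Corollary 2** *For $T\ge4np$,*
$$\Omega\big(T\min\{n,p\}\big)\ \le\ \operatorname{xc}(P(n,p,T))\ \le\ T\min\{n,p\}\,\eta(n)^{O(1)}.$$
*If in addition $n\le p$, then $\operatorname{xc}(P(n,p,T))=\Theta(Tn)$.*

For example, with $p$ fixed and $T=4np$, the job formulation has $\Theta(n^2)$ inequalities, whereas the extension complexity is $n^{1+o(1)}$. The last proposition shows that the factor $\eta(n)^{O(1)}$ cannot be replaced by a constant.

**Proposition 8** *If $T\ge4n$, then $\operatorname{xc}(P(n,1,T))\ge\frac{T}{7n}\log(n!)$, which is $\Omega(T\log n)$.*

**Proof:** Consider the numbers $\tau=2+3n\nu$ with $\nu\ge0$ and $\tau+2n\le T$. If there are $N$ of them, then $N\ge1$ and $T<2+2n+3nN\le7nN$.

Intersect the polytope with the affine space defined by the following conditions:

- $I_t=0$ outside the intervals $[\tau,\tau+n)$;
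- each function $[a=\tau]$ has the value $1/N$;
- each function $[b=\tau+n+d]$, $0\le d\le n$, has the value $1/(N(n+1))$.

A schedule with $a=\tau$ that satisfies the first condition ends before the next such interval, since it has only $n$ busy periods. Its idle periods form an arbitrary subset of $[\tau,\tau+n)$, and $b=\tau+n+d$ when that subset has $d$ elements.

The projection of the intersection onto the variables $I_t$ is therefore a product of $N$ scaled copies of the Minkowski sum
$$\sum_{d=0}^n\operatorname{conv}\{x\in\{0,1\}^n:\ \textstyle\sum_ix_i=d\}.$$
This sum is the permutahedron, so the product has $(n!)^N$ vertices. Sections and projections do not increase extension complexity. By the bound of Goemans [6], the extension complexity of the product is at least the logarithm of its number of vertices. □

## 6 Conclusions

An exact description of the block polytope does not need a variable for every job and period. Up to subpolynomial factors, the worst-case number of inequalities that a block requires per period is the smaller of its number of jobs and its processing time, once the horizon is at least four times its total length.

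The results concern the number of inequalities. The constants in Section 3 are large, and we have not controlled the sparsity of the equations in Proposition 1, so we make no claim about running times on the instances of [4]. It remains open whether the factor $\eta(n)^{O(1)}$ can be reduced to a power of $\log n$. An explicit list of the facets in the space of the block variables is also still missing.

## References

[1] A. Aggarwal, M.M. Klawe, S. Moran, P. Shor and R. Wilber (1987). Geometric applications of a matrix-searching algorithm. *Algorithmica 2*, 195-208.

[2] A. Apostolico, M.J. Atallah, L.L. Larmore and S. McFaddin (1990). Efficient parallel algorithms for string editing and related problems. *SIAM Journal on Computing 19*, 968-988.

[3] C. Artigues (2017). On the strength of time-indexed formulations for the resource-constrained project scheduling problem. *Operations Research Letters 45*, 154-159.

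[4] C.C.B. Cavalcante, C. Carvalho de Souza, M.W.P. Savelsbergh, Y. Wang and L.A. Wolsey (2001). Scheduling projects with labor constraints. *Discrete Applied Mathematics 112*, 27-52. Proposition numbers refer to the version of July 20, 1999.

[5] S. Fiorini, V. Kaibel, K. Pashkovich and D.O. Theis (2013). Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics 313*, 67-83.

[6] M.X. Goemans (2015). Smallest compact formulation for the permutahedron. *Mathematical Programming 153*, 5-11.

[7] H. Gröflin and T. Liebling (1981). Connected and alternating vectors: polyhedra and algorithms. *Mathematical Programming 20*, 233-244.

[8] W.H. Kautz and R.C. Singleton (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory 10*, 363-377.

[9] P. Kolman, M. Koreček and H.R. Tiwary (2026). Virtual extended formulations from efficient optimization. arXiv:2612.21167.

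[10] R.K. Martin, R.L. Rardin and B.A. Campbell (1990). Polyhedral characterization of discrete dynamic programming. *Operations Research 38*, 127-138.

[11] R.H. Möhring, A.S. Schulz, F. Stork and M. Uetz (2001). On project scheduling with irregular starting time costs. *Operations Research Letters 28*, 149-154.

[12] T. Rothvoss (2017). The matching polytope has exponential extension complexity. *Journal of the ACM 64*, Article 41.

[13] R. Rudolf and G.J. Woeginger (1995). The cone of Monge matrices: extremal rays and applications. *Mathematical Methods of Operations Research 42*, 161-168.

[14] T. Werner (2007). A linear programming approach to max-sum problem: a review. *IEEE Transactions on Pattern Analysis and Machine Intelligence 29*, 1165-1179.

[15] M. Yannakakis (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences 43*, 441-466.
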